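\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A quasi-polynomial approximation scheme for heterogeneity in cryo-electron microscopy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heterogeneous data sets in cryo-electron microscopy are usually processed by optimizing a likelihood over classes, rotations and volumes. This problem is non-convex and is solved by local search. Existing guarantees for cryo-EM algorithms concern other objectives, and rely on generic molecules, accurate rotations, or a random model for the errors in the common lines.

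We show that the likelihood can be optimized globally, to any fixed additive accuracy, in time $L^{O(\log L)}$ times a polynomial in the input size, where $L$ is the bandlimit. The images are arbitrary, no initialization is needed, and the output competes with every solution whose viewing directions are not concentrated. In fact, the algorithm lists $L^{O(\log L)}$ volumes that approximate all such reconstructions from all subsets of the data. Any molecule that accounts for a constant fraction of the images, and is seen from all sides, is thus close to a member of the list, whatever the other images are. We prove that this list length is optimal, by constructing $L^{\Omega(\log L)}$ molecules that are far apart in every alignment and yet fit the same images. For mixtures whose molecules have no common lines with each other, we obtain ab initio classification with precision arbitrarily close to one.
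\end{abstract}

\section{Introduction}

Single particle cryo-electron microscopy (cryo-EM) determines the structure of a molecule from noisy projection images taken at unknown orientations. Real data sets contain several conformations, as well as contaminants and falsely picked particles. One must therefore decide which images belong together, orient them, and reconstruct a volume from each group. Each of these tasks depends on the other two.

The method of choice in practice is maximum likelihood, as in RELION~\cite{relion}; see~\cite{kaz} for recent work on complex mixtures. The likelihood is optimized locally, with no control on the distance from the global optimum. Worst-case results on related problems are mostly negative. Several versions of orientation search from common lines are NP-hard~\cite{mru}, and so is a sufficiently accurate multiplicative approximation of the alignment objective in multireference alignment~\cite{bcsz}.

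Methods that have been analyzed replace the likelihood with something else. Covariance estimation~\cite{kks} assumes that the rotations are known. The method of moments~\cite{bbk} avoids the rotations, and recovers a generic single volume from uniformly oriented images~\cite{balanov}. Liu and Moitra~\cite{lm} gave a quasi-polynomial moment algorithm that handles mixtures, for randomly perturbed volumes observed without projection. Approaches based on common lines include semidefinite relaxations~\cite{nug,ls} and clustering by algebraic constraints~\cite{muller}.

Our starting point is the work of Aizenbud and Shkolnisky~\cite{as}, who formulate classification as a max-cut problem on a graph whose weights are derived from common lines. For two equal classes they prove a precision of $0.87-3.555\eps$. They assume that the rotations and the common lines within each class are given up to an error $\eps$, and that the lines detected between classes are uniformly random. For their joint algorithm, which also estimates the rotations, they show that the score does not increase. They mention the likelihood as an alternative objective, but prefer their own score because its connection with max-cut makes analysis possible.

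We show that the likelihood has such a connection too, and use it to solve the joint problem. Let $L$ be the bandlimit, and suppose that the rotations are known up to an angle $\theta$, where $\theta=\pi$ means that nothing is known. With the accuracy and the other parameters held fixed, our results are the following.
\begin{enumerate}
\item From any data set one can compute $\exp(O(\log^2(\theta L)))$ volumes that approximate every reconstruction from every subset of the images under every well-spread choice of rotations (Theorem~\ref{thm:list}). This yields an approximation scheme for the heterogeneous likelihood (Theorem~\ref{thm:opt}). It takes quasi-polynomial time ab initio, and polynomial time if $\theta L\le e^{\sqrt{\log L}}$.
\item The list approximates any molecule that accounts for a constant fraction of the images, even if the other images are adversarial (Theorem~\ref{thm:recover}). If different molecules share no common line, the images can be classified with precision $1-\eps$ (Theorem~\ref{thm:class}). The classes may be unbalanced and the molecules may be symmetric.
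\item The exponent $\log^2(\theta L)$ in the length of the list is optimal (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}).
\end{enumerate}
To our knowledge, no algorithm with running time subexponential in $L$ was known to approximate the likelihood for arbitrary images, even with one class.

The algorithm guesses the labels of a few random images and infers the rest. This is the exhaustive sampling method for dense max-cut~\cite{akk,vega}, which gives quasi-polynomial schemes for bounded pairwise objectives over large alphabets~\cite{aim}. There are two obstacles to using it here. First, about $L$ images are needed to fill Fourier space, so guessing enough rotations to reconstruct a volume costs $e^{\Theta(L\log L)}$. Second, the likelihood is not a pairwise objective, since eliminating the volume inverts an operator that depends on all the rotations. We encode the entire least squares problem of a class by one vector. Although $O(\log L)$ images cannot approximate this vector, their common lines with the other images determine it through a convex program. The weights involved are unbounded, and we control them by a one-sided form of Catoni's estimator~\cite{catoni}. Returning a list when most of the data may be arbitrary follows~\cite{csv}. Our lower bound is in the spirit of the two polygons of Mallows and Clark~\cite{mc} that have the same distribution of chords. Distinct volumes with similar projections over a restricted set of views appear in~\cite{rangan}.

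Section~\ref{sec:problem} defines the model, and Section~\ref{sec:graph} relates the likelihood to a weighted graph. The algorithms are given in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:bounds}. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Problem formulation}\label{sec:problem}

We use the spherical shell model~\cite{bbk}, with bandlimit $L\ge2$ and $S\ge1$ shells, and ignore shifts and the contrast transfer function. A \emph{volume} is a map $\phi:\Sp\to\R^S$ whose coordinates are polynomials of degree at most $L$. The \emph{ray} $\phi(u)$ samples the real (Hartley) form of the Fourier transform of the molecule at $S$ radii in the direction $u$. An \emph{image} is an $\R^S$-valued trigonometric polynomial of degree at most $L$. By the projection-slice theorem, the clean image of $\phi$ at $R\in SO(3)$ is
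\[
(\Pi_R\phi)(t)=\phi(Re(t)),\qquad e(t)=(\cos t,\sin t,0)^T .
\]
The third column $v$ of $R$ is its \emph{viewing direction}.

Integrals, densities and $L^2$ norms $\|\cdot\|$ on the circle and the sphere refer to the uniform probability measures. We write $|\cdot|$ for the Euclidean norm, and $d$ for the angular distance on $\Sp$ and on $SO(3)$. The letters $C,c$ denote positive absolute constants that may change between occurrences. We fix the scale by working with
\[
\V=\{\phi:\ |\phi(u)|\le1\text{ for all }u\}.
\]
Bernstein's inequality on great circles gives
\begin{equation}\label{eq:bern}
|\phi(u)-\phi(u')|\le L\,d(u,u'),\qquad \phi\in\V .
\end{equation}

The input consists of images $P_1,\ldots,P_N$, rotations $\tilde R_1,\ldots,\tilde R_N$, and an angle $\theta\in[2/L,\pi]$. A rotation $R$ is \emph{allowed} for image $i$ if $d(R,\tilde R_i)\le\theta$. The ab initio problem is the case $\theta=\pi$. We put $\Lambda=\theta L$. We also fix numbers $1\le\mu\le\nu$ such that, for all $t,t'$,
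\begin{equation}\label{eq:munu}
|\ip{P_i(t)}{P_j(t')}|\le\mu\quad(i\ne j),\qquad |P_i(t)|^2\le\nu .
\end{equation}
Any data set can be scaled so that $\mu=\nu=1$. We keep both parameters because noise increases $\nu$ much faster than it increases $\mu$.

An \emph{oriented class} $(G,R)$ is a set $G\subseteq\{1,\ldots,N\}$ together with an allowed rotation $R_i$ for each $i\in G$. Its reconstruction problem is to minimize
\[
F_{G,R}(\phi)=\frac1N\sum_{i\in G}\|P_i-\Pi_{R_i}\phi\|^2
\]
over $\V$. A \emph{solution} of the heterogeneity problem consists of a partition $G_1,\ldots,G_K$ of the images, allowed rotations, and volumes $\phi_1,\ldots,\phi_K\in\V$. Its score is
\begin{equation}\label{eq:score}
F=\sum_{k=1}^K F_{G_k,R}(\phi_k).
\end{equation}
Up to an affine change, this is the negative log-likelihood under white Gaussian noise, with the classes and rotations treated as parameters.

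\begin{definition}\label{def:spread}
Let $B\ge1$. An oriented class with viewing directions $v_i$ is \emph{$B$-spread} if, for every $r\ge1/L$, at most $Br^2N^2$ ordered pairs of distinct $i,j\in G$ satisfy $|v_i\times v_j|\le r$.
\end{definition}

Independent viewing directions with bounded densities are spread with high probability once $N\ge CL$ (Lemma~\ref{lem:spread} in Appendix~\ref{app:dist}).

\section{The likelihood as a weighted graph}\label{sec:graph}

In this section we attach a vector to each oriented image, in such a way that the score is linear in these vectors and their inner products are correlations along common lines. Let $D=12L^2$ and
\[
\Phi(u,u')=(D+1)\Big(\frac{1+\ip{u}{u'}}2\Big)^{D},\qquad u,u'\in\Sp .
\]
This is the de la Vall\'ee Poussin kernel. It is non-negative, has integral one in each variable, and has width about $1/L$.

\begin{lemma}\label{lem:kernel}
Let $R,R'$ be rotations with viewing directions $v,v'$.
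\begin{enumerate}
\item[(a)] $\Phi$ is the reproducing kernel of a Hilbert space $\mathcal H$ of polynomials on $\Sp$, and $\|f\|_{\mathcal H}^2\le2\|f\|^2$ for every $f$ of degree at most $2L$.
\item[(b)] $\Phi$ is $CL^3$-Lipschitz, $\int\Phi(u,Re(t))\,dt\le CL$ for all $u$, and
\[
\iint\Phi(Re(t),R'e(t'))\,dt\,dt'\le C\min\big(L,|v\times v'|^{-1}\big).
\]
\item[(c)] For $0<r\le1$, the pairs with $d(Re(t),R'e(t'))\le r/L$ contribute at least $cr^2$ to this integral.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:kernel}. For an image $P_i$, a rotation $R$ and a volume $\phi$, define two elements of $\mathcal H^{S+1}$ by
\begin{equation}\label{eq:x}
x_{i,R}=\int\big(P_i(t),\sqrt\mu\,\big)\,\Phi(Re(t),\cdot)\,dt,\qquad
\phi^\sharp=\big(2\phi,\,-|\phi|^2/\sqrt\mu\,\big).
\end{equation}
The first $S$ coordinates of $x_{i,R}$ are a smoothed back-projection of the image. The last one records which part of Fourier space the image covers.

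\begin{lemma}\label{lem:linear}
For $\phi\in\V$ we have $\|\phi^\sharp\|\le4$ and
\begin{equation}\label{eq:linear}
\|P_i-\Pi_R\phi\|^2=\|P_i\|^2-\ip{x_{i,R}}{\phi^\sharp}.
\end{equation}
Moreover, $|\ip{x_{i,R}}{x_{i,R'}}|\le C\nu L$, and for $i\ne j$,
\begin{equation}\label{eq:weights}
0\le\ip{x_{i,R}}{x_{j,R'}}\le C\mu\min\big(L,|v\times v'|^{-1}\big).
\end{equation}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:kernel}(a) gives $\|\phi^\sharp\|^2\le2(4+1)$. By the reproducing property, $\ip{x_{i,R}}{\phi^\sharp}=2\ip{P_i}{\Pi_R\phi}-\|\Pi_R\phi\|^2$, which is~\eqref{eq:linear}, and
\begin{equation}\label{eq:gram}
\ip{x_{i,R}}{x_{j,R'}}=\iint\big(\ip{P_i(t)}{P_j(t')}+\mu\big)\,\Phi(Re(t),R'e(t'))\,dt\,dt'.
\end{equation}
The remaining claims follow from~\eqref{eq:munu} and Lemma~\ref{lem:kernel}(b).
\end{proof}

The integral~\eqref{eq:gram} is concentrated near the intersection of the two great circles, that is, near the common line implied by $R$ and $R'$. Our graph has a vertex for each oriented image, and weights
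\[
w(i,R;j,R')=\ip{x_{i,R}}{x_{j,R'}}\quad(i\ne j),\qquad w(i,R;i,R')=0 .
\]
We also use a symbol $\emptyset$, meaning ``not in the class'', and set $w(i,R;j,\emptyset)=0$.

The \emph{vector of an oriented class} is $b=\frac1N\sum_{i\in G}x_{i,R_i}$. By~\eqref{eq:linear}, $F_{G,R}(\phi)$ equals $-\ip{b}{\phi^\sharp}$ plus a constant. To reconstruct from a class it therefore suffices to approximate $b$.

\section{Algorithm description}\label{sec:alg}

Fix $0<\eps\le1/2$ and $B\ge1$. Let $\Net$ be a net of mesh $\eps/(32\sqrt\nu L)$ in the ball of radius $\theta$ about the identity of $SO(3)$, with $|\Net|\le(C\sqrt\nu\Lambda/\eps)^3$, and let $\Net_i=\tilde R_i\Net$. A \emph{soft class} is an array $\gamma_{i,R}\ge0$, $R\in\Net_i$, such that $\sum_R\gamma_{i,R}\le1$ for each $i$. Its vector is $b(\gamma)=\frac1N\sum_{i,R}\gamma_{i,R}x_{i,R}$. With a large absolute constant $C_1$, set
\begin{equation}\label{eq:param}
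a=\mu\sqrt B,\qquad \tau=\frac{C_1a^2}{\eps^2}\log\frac a\eps,\qquad
m=\Big\lceil\frac{C_1\tau}{\eps^2}\log(1+|\Net|)\Big\rceil,\qquad M=(1+|\Net|)^m,
\end{equation}
and let $\eta=\eps/100$.

Algorithm~\ref{alg:list} samples $m$ images, and guesses which of them belong to the class and how they are oriented. Each guess gives a score to every vertex of the graph. A quadratic program turns these scores into a soft class, from which a volume is reconstructed.

\begin{algorithm}[ht]
\caption{Listing the reconstructions of a data set}\label{alg:list}
\begin{algorithmic}[1]
\State \textbf{Input:} the data of Section~\ref{sec:problem}, $B$ and $\eps$. \textbf{Output:} a list of volumes in $\V$.
\For{$\lceil\log_2(200M)\rceil$ independent rounds}
\State Draw $j_1,\ldots,j_m$ independently and uniformly from $\{1,\ldots,N\}$.
\For{each guess $(Q_1,\ldots,Q_m)$ with $Q_n\in\Net_{j_n}\cup\{\emptyset\}$}
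\State $\hat s(i,R)\gets\frac\tau m\sum_{n=1}^m\log\big(1+w(i,R;j_n,Q_n)/\tau\big)$ for all $i$ and $R\in\Net_i$.
\State Find a soft class $\gamma$ maximizing $J(\gamma)=\frac2N\sum_{i,R}\gamma_{i,R}\hat s(i,R)-\|b(\gamma)\|^2$, up to $\eta^2/4$.\label{step:qp}
\State Find $\psi\in\V$ maximizing $\ip{b(\gamma)}{\psi^\sharp}$, up to $\eps/2$, and add it to the list.\label{step:ls}
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

We measure time in real arithmetic operations. The weights are integrals of trigonometric polynomials of degree $O(L^2)$, and step~\ref{step:qp} is a convex quadratic program. By~\eqref{eq:linear}, step~\ref{step:ls} is a weighted least squares problem over the convex set $\V$. By~\eqref{eq:bern}, its constraint may be imposed on a grid of mesh $c\eps/(\sqrt\nu L)$, followed by a slight rescaling of the solution. Each guess thus takes time polynomial in $N,L,S,\nu,1/\eps,|\Net|$ and $m$.

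Algorithm~\ref{alg:opt} selects $K$ volumes from the list. It uses a finer net of the allowed rotations of each image, of mesh $N^{-3}$ and size at most $CN^9$. A \emph{soft solution} is an array $\gamma_{i,k,R}\ge0$ on these nets with $\sum_{k,R}\gamma_{i,k,R}=1$ for each $i$. Its \emph{coverage} of Fourier space is
\[
h_\gamma(u)=\frac1N\sum_{i,k,R}\gamma_{i,k,R}\int\Phi(u,Re(t))\,dt .
\]

\begin{algorithm}[ht]
\caption{Joint classification and reconstruction}\label{alg:opt}
\begin{algorithmic}[1]
\State \textbf{Input:} as in Algorithm~\ref{alg:list}, together with $K$ and a coverage bound $\bar h\le\infty$.
\State Run Algorithm~\ref{alg:list} with accuracy $\eps/(2K)$.
\For{each $K$-tuple $(\psi_1,\ldots,\psi_K)$ from the list}
\State Minimize $\frac1N\sum_{i,k,R}\gamma_{i,k,R}\|P_i-\Pi_R\psi_k\|^2$ over the soft solutions\label{step:lp}
\Statex \hspace{3em} that satisfy $h_\gamma\le\bar h$ on a net of $\Sp$ of mesh $N^{-3}$ and size at most $CN^6$.
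\EndFor
\State Keep the best tuple and its $\gamma$. Put image $i$ in a class $k$ that maximizes $\sum_R\gamma_{i,k,R}$.
\end{algorithmic}
\end{algorithm}

Step~\ref{step:lp} is a linear program. For $\bar h=\infty$ we solve it by ordinary projection matching, which gives each image a single class and a single rotation.

\section{Error bounds}\label{sec:bounds}

\subsection{Arbitrary images}

In this subsection the only randomness is that of the algorithm. Define
\[
H(\eps)=\frac{B\mu^2}{\eps^4}\,\log\frac{B\mu}{\eps}\;\log^2\frac{\nu\Lambda}{\eps}.
\]

\begin{theorem}\label{thm:list}
Let $P_1,\ldots,P_N$ be any images satisfying~\eqref{eq:munu}, with $N\ge C\nu L/\eps^2$. Algorithm~\ref{alg:list} returns at most $e^{CH(\eps)}$ volumes, in time $e^{CH(\eps)}\operatorname{poly}(N,L,S)$. With probability at least $0.99$, for every $B$-spread oriented class $(G,R)$ the list contains a volume $\psi$ with
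\[
F_{G,R}(\psi)\le\min_{\phi\in\V}F_{G,R}(\phi)+\eps .
\]
\end{theorem}

Since $F_{G,R}$ is quadratic and $\V$ is convex, this $\psi$ also satisfies $\frac1N\sum_{i\in G}\|\Pi_{R_i}(\psi-\phi^*)\|^2\le\eps$ for every minimizer $\phi^*$. The bound on the length of the list depends neither on $N$ nor on $S$.

The proof has three steps.
\begin{enumerate}
\item For the correct guess, the scores $\hat s$ are rarely much too large at any vertex, and on average they are not much too small on the class.
\item These two one-sided estimates force $b(\gamma)$ to be close to the vector of the class.
\item A packing argument extends the conclusion from one class to all classes at once.
\end{enumerate}
The following lemma contains the first two steps.

\begin{lemma}\label{lem:key}
Let $N\ge C\nu L/\eps^2$, and let $(G,R)$ be a $4B$-spread oriented class with $R_i\in\Net_i$ and vector $b$. With probability at least $1/2$, a given round of Algorithm~\ref{alg:list} produces a soft class with $\|b(\gamma)-b\|\le\eta$.
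\end{lemma}
\begin{proof}
Consider the correct guess, in which $Q_n=R_{j_n}$ if $j_n\in G$ and $Q_n=\emptyset$ otherwise. For a fixed vertex $(i,R)$, the variables $w(i,R;j_n,Q_n)$ are independent and non-negative, with mean
\[
s(i,R)=\frac1N\sum_{j\in G}w(i,R;j,R_j).
\]
By Lemma~\ref{lem:linear}, $|s(i,R)-\ip{x_{i,R}}{b}|\le\kappa$, where $\kappa=C\nu L/N$. Put
\[
U=\frac1N\sum_{i=1}^N\max_{R\in\Net_i}\big(\hat s(i,R)-s(i,R)\big)_+,\qquad
Z=\frac1N\sum_{i\in G}\big(s(i,R_i)-\hat s(i,R_i)\big).
\]
Every soft class satisfies
\[
J(\gamma)\le2\ip{b(\gamma)}{b}-\|b(\gamma)\|^2+2U+2\kappa=\|b\|^2-\|b(\gamma)-b\|^2+2U+2\kappa .
\]
On the other hand, the indicator $\gamma^*$ of $(G,R)$ has $J(\gamma^*)\ge\|b\|^2-2Z-2\kappa$. The output of step~\ref{step:qp} therefore obeys
\begin{equation}\label{eq:UZ}
\|b(\gamma)-b\|^2\le2U+2Z+4\kappa+\eta^2/4 .
\end{equation}

To bound $U$, note that by independence
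\[
\E\,e^{m\hat s(i,R)/\tau}=\big(1+s(i,R)/\tau\big)^m\le e^{ms(i,R)/\tau}.
\]
Hence $\E\exp\big(\frac m\tau\max_R(\hat s-s)_+\big)\le1+|\Net|$ for each $i$, and Jensen's inequality gives
\begin{equation}\label{eq:U}
\E U\le\frac\tau m\log(1+|\Net|)\le\frac{\eps^2}{C_1}.
\end{equation}

To bound $Z$, write $w_{ij}=w(i,R_i;j,R_j)$. Then
\[
\E Z=\frac1{N^2}\sum_{i,j\in G}\big(w_{ij}-\tau\log(1+w_{ij}/\tau)\big)
=\int_0^\infty\frac{\#\{(i,j):w_{ij}>y\}}{N^2}\,\frac{y}{y+\tau}\,dy .
\]
By~\eqref{eq:weights}, $w_{ij}>y$ implies that $|v_i\times v_j|\le r$ with $r=C\mu/y\ge1/L$. By Definition~\ref{def:spread}, the first factor of the integrand is thus at most $\min(1,Ca^2/y^2)$. Splitting the integral at $y=a$, and using $\tau/a\le C_1(a/\eps)^3$, we get
\begin{equation}\label{eq:Z}
\E Z\le\frac{a^2}{2\tau}+\frac{Ca^2}{\tau}\log\Big(1+\frac\tau a\Big)\le C\eps^2\,\frac{\log C_1}{C_1}.
\end{equation}

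If $C_1$ and the constant in the condition on $N$ are large enough, then \eqref{eq:UZ}--\eqref{eq:Z} give $\E\|b(\gamma)-b\|^2\le\eta^2/2$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
By~\eqref{eq:param}, $\log M\le CH(\eps)$. This gives the bounds on the length of the list and on the running time.

Let $\mathcal B$ be the set of vectors of all the classes covered by Lemma~\ref{lem:key}. Let $\mathcal B_0\subseteq\mathcal B$ be a maximal subset whose pairwise distances exceed $2\eta$. A round produces $M$ vectors $b(\gamma)$, and each is within $\eta$ of at most one member of $\mathcal B_0$. By Lemma~\ref{lem:key}, the expected number of members so approximated is at least $|\mathcal B_0|/2$. Hence $|\mathcal B_0|\le2M$. The probability that some member is missed in all rounds is then at most $2M/(200M)$. So, with probability at least $0.99$, every $b\in\mathcal B$ is within $3\eta$ of a computed vector.

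Now let $(G,R)$ be any $B$-spread oriented class, and round each $R_i$ to $\Net_i$. Each $|v_i\times v_j|$ changes by at most $1/L$, so the rounded class is $4B$-spread. By~\eqref{eq:bern}, rounding changes $F_{G,R}(\phi)$ by at most $2(\sqrt\nu+1)\eps/(32\sqrt\nu)\le\eps/8$. Take a computed $b(\gamma)$ within $3\eta$ of the vector of the rounded class. By Lemma~\ref{lem:linear}, for all $\phi\in\V$,
\[
\Big|F_{G,R}(\phi)-\frac1N\sum_{i\in G}\|P_i\|^2+\ip{b(\gamma)}{\phi^\sharp}\Big|\le12\eta+\frac\eps8\le\frac\eps4 .
\]
The volume found in step~\ref{step:ls} thus minimizes $F_{G,R}$ up to $2(\eps/4)+\eps/2=\eps$.
\end{proof}

\begin{theorem}\label{thm:opt}
Let $P_1,\ldots,P_N$ be any images satisfying~\eqref{eq:munu}, with $N\ge CK^2\nu L/\eps^2$. Let $F^*$ be the infimum of~\eqref{eq:score} over the solutions whose classes are $B$-spread. With probability at least $0.99$, Algorithm~\ref{alg:opt} with $\bar h=\infty$ returns a solution of score at most $F^*+\eps$. Its running time is $e^{CKH(\eps/2K)}\operatorname{poly}(N,L,S)$.
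\end{theorem}
\begin{proof}
Take any solution with $B$-spread classes. By Theorem~\ref{thm:list}, its $K$ volumes can be replaced by members of the list at a total cost of $\eps/2$. Rounding its rotations costs at most $4\sqrt\nu LN^{-3}\le\eps/2$. The result is one of the candidates over which Algorithm~\ref{alg:opt} minimizes.
\end{proof}

For fixed $K,B,\nu$ and $\eps$, the running time is $\Lambda^{O(\log\Lambda)}\operatorname{poly}(N,L,S)$, and $\Lambda\le\pi L$.

\subsection{Noisy projections}

We now apply these results to images generated by molecules. Below, the $\xi_i$ are independent centered Gaussian images, isotropic in the $S(2L+1)$-dimensional space of images and independent of the true rotations, with $\E\|\xi_i\|^2=\sigma^2$. A clean image of unit norm thus has signal-to-noise ratio $1/\sigma^2$ per pixel.

\begin{theorem}\label{thm:recover}
Fix $\phi\in\V$ and a set $G$ with $|G|\ge\alpha N$. Suppose that
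\[
P_i=\Pi_{R_i}\phi+\xi_i+Y_i\quad(i\in G),\qquad \frac1{|G|}\sum_{i\in G}\|Y_i\|\le\delta,
\]
where the $R_i$ are independent and their viewing directions have densities between $1/\beta$ and $\beta$. The errors $Y_i$, the images outside $G$ and the rotations $\tilde R_i$ may depend arbitrarily on all the $R_i$ and $\xi_i$, provided that~\eqref{eq:munu} holds and each $R_i$ is allowed. If $N\ge C(\nu+\sigma^2)L/\eps^2$, then with probability at least $0.9$ Algorithm~\ref{alg:list} with $B=8\beta$ lists a volume $\psi$ such that
\[
\|\psi-\phi\|^2\le\beta\,(2\eps/\alpha+4\delta).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:spread} and Theorem~\ref{thm:list}, with probability at least $0.98$ the list contains a volume $\psi$ with $F_{G,R}(\psi)\le F_{G,R}(\phi)+\eps$.

Let $b'$ be the vector of $(G,R)$, formed as in~\eqref{eq:x} from the images $P_i-Y_i$ and with $1$ in place of $\mu$. The identity~\eqref{eq:linear} and the bound $\|\phi^\sharp\|\le4$ remain valid. The summands of $b'$ are independent, so~\eqref{eq:gram} and Lemma~\ref{lem:kernel}(b) give $\E\|b'-\E b'\|^2\le C(1+\sigma^2)L/N$. Thus $\|b'-\E b'\|\le\eps/8$ with probability at least $0.99$.

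The quantity $\|\Pi_Rf\|^2$ depends on $R$ only through the viewing direction, and its uniform average is $\|f\|^2$. Hence, for every $f\in\V$,
\[
\ip{\E b'}{\phi^\sharp-f^\sharp}=\frac1N\sum_{i\in G}\E\|\Pi_{R_i}(f-\phi)\|^2\ge\frac{|G|}{\beta N}\|f-\phi\|^2 .
\]
The errors $Y_i$ change $F_{G,R}(\psi)-F_{G,R}(\phi)$ by at most $4\delta|G|/N$. Therefore
\[
\eps\ge F_{G,R}(\psi)-F_{G,R}(\phi)\ge\frac{|G|}{N}\Big(\frac{\|\psi-\phi\|^2}\beta-4\delta\Big)-\eps .\qedhere
\]
\end{proof}

We turn to classification. Following~\cite{as}, a partition $\tilde G_1,\ldots,\tilde G_K$ is \emph{$p$-precise} if, after renumbering, $|\tilde G_k\cap G_k|\ge p|\tilde G_k|$ for all $k$. Our only condition on the molecules is a quantitative form of the premise of~\cite{as} that images of different classes have no common line.

\begin{theorem}\label{thm:class}
Fix $K$, $\beta\ge1$ and $\alpha,\Delta,\eps_0\in(0,1)$. There are $\eps>0$ and $A$, depending only on these numbers, with the following property. Let $G_1,\ldots,G_K$ be a fixed partition, let $\phi_1,\ldots,\phi_K\in\V$, and let $P_i=\Pi_{R_i}\phi_k+\xi_i$ for $i\in G_k$. Assume that
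\begin{enumerate}
\item $|G_k|\ge\alpha N$ for all $k$, and the $R_i$ are independent, with viewing densities at most $\beta$;
\item $|\phi_k(u)-\phi_l(u')|\ge\Delta$ for all $k\ne l$ and $u,u'\in\Sp$;
\item $S\ge\log(NL)$, \ $N\ge AL(\sigma^2+\log L)$, \ and \ $\sigma^2\le SL/(A\log N)$.
\end{enumerate}
Run Algorithm~\ref{alg:opt} with $\theta=\pi$, $B=8\beta$, $\bar h=3\beta$ and
\begin{equation}\label{eq:noisy}
\mu=C\big(1+\sigma^2\sqrt{\log(NL)/S}\,\big),\qquad\nu=C(1+\sigma^2).
\end{equation}
With probability at least $0.9$ it returns a $(1-\eps_0)$-precise partition, in time
\[
\exp\big(A\mu^2\log(2\mu)\log^2(\nu L)\big)\operatorname{poly}(N,L,S).
\]
\end{theorem}

When $N$ and $S$ are polynomial in $L$, this time is quasi-polynomial for $\sigma^2\le\sqrt S\,(\log L)^{O(1)}$. The correlation of two noisy rays has mean at most $1$ and standard deviation at least $\sigma^2/\sqrt S$. This range therefore includes noise that overwhelms the correlation along any single common line.

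\begin{proof}
By Lemmas~\ref{lem:spread} and~\ref{lem:noise}, with probability at least $0.98$ the true classes are $8\beta$-spread and~\eqref{eq:munu} holds. The conclusion of Theorem~\ref{thm:list}, and each of the two further probabilistic estimates below, fails with probability at most $0.01$. The running time follows as in Theorem~\ref{thm:opt}.

We first check that the true solution is feasible. At a fixed point $u$, its coverage is an average of $N$ independent variables in $[0,CL]$ with means at most $\beta$. By the Chernoff bound it exceeds $2\beta$ with probability at most $e^{-cN/L}$. For large $A$ we may take a union bound over the net of $\Sp$. Since $\Phi$ is $CL^3$-Lipschitz, the coverage on the net is at most $3\beta$ after the rotations are rounded. As in the proof of Theorem~\ref{thm:opt}, the output $(\gamma,\psi_1,\ldots,\psi_K)$ then has cost at most $\frac1N\sum_i\|\xi_i\|^2+\eps$. By the Lipschitz bound again, $h_\gamma\le4\beta$ on all of $\Sp$.

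Next we remove the noise. Write $P_i^0=P_i-\xi_i$. Expanding the squares in the cost gives
\begin{equation}\label{eq:basic}
\frac1N\sum_{i,k,R}\gamma_{i,k,R}\|P_i^0-\Pi_R\psi_k\|^2
\le\eps+\frac2N\sum_{i,k,R}\gamma_{i,k,R}\ip{\xi_i}{\Pi_R\psi_k}-\frac2N\sum_i\ip{\xi_i}{P_i^0}.
\end{equation}
For a fixed $k$, the middle term is linear in the weights and linear in $\psi_k$. Its maximum over the weights is attained at one of at most $(1+CN^9)^N$ arrays of zeros and ones. The set $\V$ is the unit ball of a norm in dimension $S(L+1)^2$, so the maximum over $\V$ is at most twice the maximum over a $\frac12$-net with at most $5^{S(L+1)^2}$ points. Each of the resulting variables is a centered Gaussian of variance at most $C\sigma^2/(NSL)$. Given the rotations, so is the last term of~\eqref{eq:basic}. By a union bound and assumption~3, the right-hand side of~\eqref{eq:basic} is at most
\[
\eps+CK\sigma\sqrt{\frac{\log N}{SL}+\frac LN}\le2\eps .
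\]

We now show that the estimated classes are nearly pure. Let $r_{i,k,R}(t)=|P_i^0(t)-\psi_k(Re(t))|$, and write $i\not\sim j$ if $i$ and $j$ lie in different true classes. If $i\not\sim j$ and $d(Re(t),R'e(t'))\le\Delta/(2L)$, then assumption~2 and~\eqref{eq:bern} give $r_{i,k,R}(t)+r_{j,k,R'}(t')\ge\Delta/2$. By Lemma~\ref{lem:kernel}(c),
\[
\iint\big(r_{i,k,R}(t)+r_{j,k,R'}(t')\big)\,\Phi(Re(t),R'e(t'))\,dt\,dt'\ge c\Delta^3 .
\]
Put $p_{ik}=\sum_R\gamma_{i,k,R}$ and $I=N^{-2}\sum_k\sum_{i\not\sim j}p_{ik}p_{jk}$. Multiplying the last inequality by $\gamma_{i,k,R}\gamma_{j,k,R'}/N^2$ and summing, we get
\[
c\Delta^3I\le\frac2N\sum_{i,k,R}\gamma_{i,k,R}\int r_{i,k,R}(t)\,h_\gamma(Re(t))\,dt\le8\beta\sqrt{2\eps},
\]
where the last step uses the Cauchy--Schwarz inequality and~\eqref{eq:basic}. Choose $\eps$ so small that this forces $K^4I\le\eps_0\alpha^2$.

An image assigned to class $k$ has $p_{ik}\ge1/K$. So at most $K^2IN^2\le\eps_0(\alpha N/K)^2$ pairs $i\not\sim j$ share an estimated class. For each $l$, some estimated class $\tilde G_{k(l)}$ contains at least $\alpha N/K$ members of $G_l$. It therefore contains at most $\eps_0\alpha N/K$ other images. Hence $l\mapsto k(l)$ is a bijection, and the partition is $(1-\eps_0)$-precise.
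\end{proof}

\section{A matching lower bound}\label{sec:lower}

If whole rotated volumes were observed, two volumes that fit the same data would be close after alignment. The next theorem shows that this fails badly for projections.

\begin{theorem}\label{thm:lower}
For each $\delta\in(0,1)$ there are $c_\delta>0$ and $\Lambda_\delta$ such that the following holds for all $S$ whenever $\Lambda=\theta L\ge\Lambda_\delta$. There are volumes $\phi_0,\phi_1,\ldots,\phi_n\in\V$ with $n\ge\exp(c_\delta\log^2\Lambda)$, and maps $T_1,\ldots,T_n$ of $SO(3)$ that preserve Haar measure and move each rotation by at most $\theta$, such that:
\begin{enumerate}
\item[(a)] For a uniformly random $R$, \ $\E\max_{1\le k\le n}\|\Pi_R\phi_0-\Pi_{T_kR}\phi_k\|^2\le\delta^2$.
\item[(b)] $\|\phi_k-\phi_l\circ Q\|^2\ge2-\delta$ for distinct $k,l\ge1$, whenever $Q$ or $-Q$ is a rotation by an angle of at most $\theta$. For $\theta=\pi$ this covers all of $O(3)$.
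\end{enumerate}
\end{theorem}

The idea is to cut the sphere into about $\log^2\Lambda$ cells, each carrying a wave with an arbitrary sign. A great circle crosses only about $\log\Lambda$ cells. A small rotation carries about $\log\Lambda$ bits, which is enough to undo almost all the signs that the circle sees.

\begin{proof}
It suffices to treat $S=1$. Throughout, $\Lambda$ is large in terms of $\delta$. Let $\omega=\delta^2/20$, let $A$ be the least even integer with $A\ge2/\omega$, and put
\[
q=\Big\lfloor\frac{\log\Lambda}{4\log A}\Big\rfloor,\qquad p=\lfloor\omega q/3\rfloor .
\]
Let $W$ be the least multiple of $p$ with $W\ge L/\sqrt\Lambda$. Since $L\ge\Lambda/\pi$, we have
\begin{equation}\label{eq:W}
2p/W\le\omega,\qquad 2\pi/W\le\theta,\qquad WA^q\le2L\Lambda^{-1/4}.
\end{equation}

\emph{The waves.} Let $y\in\R/\mathbb Z$ be the azimuth, measured in turns. For $\ell=1,\ldots,q$ define $\rho_\ell(y)=(-1)^{\lfloor WA^\ell y\rfloor}$. Each $\rho_\ell$ is invariant under a shift by $1/W$. For $z\in\{0,1\}^q$ let $g(z)=W^{-1}\sum_\ell z_\ell A^{-\ell}\in[0,1/W)$. Then $WA^\ell g(z)$ is the sum of an even integer, of $z_\ell$, and of a number in $[0,2/A)$. Consequently,
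\begin{equation}\label{eq:flip}
\rho_\ell(y+g(z))=(-1)^{z_\ell}\rho_\ell(y)\quad\text{if the fractional part of $WA^\ell y$ is less than $1-2/A$.}
\end{equation}
Divide $\Sp$ into $p^2$ cells of equal area, by $p-1$ parallels and the $p$ meridians $y\in\mathbb Z/p$. Give each cell $\Omega$ a color $\ell(\Omega)\in\{1,\ldots,q\}$, to be chosen below. For a vector $x$ of signs indexed by the cells, define
\[
f_x(u)=x_\Omega\,\rho_{\ell(\Omega)}(y(u)),\qquad u\in\Omega .
\]
We write $f_+$ for the function in which all signs are positive.

\emph{The maps.} Let $Z_y$ be the rotation by $y$ turns about the polar axis. Using Euler angles, partition $SO(3)$ into arcs $\{Z_yR^\flat:0\le y<1/W\}$, along which Haar measure is uniform. Given an arc, call a color \emph{simple} if the great circle $R^\flat e(\cdot)$ crosses exactly one cell of that color. Set $z_\ell=1$ if $\ell$ is simple and that cell has $x_\Omega=-1$, and set $z_\ell=0$ otherwise. Let $T_x$ act on the arc by $y\mapsto y+g(z)$ modulo $1/W$. This map preserves Haar measure, and by~\eqref{eq:W} it moves each rotation by at most $\theta$.

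Let $R$ and $t$ be uniform, so that $u=Re(t)$ is uniform on $\Sp$. Consider three events, none of which depends on $x$:
\begin{enumerate}
\item $y(u)$ is within $1/W$ of $\mathbb Z/p$.
\item The color of the cell containing $R^\flat e(t)$ is not simple.
\item The condition in~\eqref{eq:flip} fails for $y(u)$ and the color of the cell containing $u$.
\end{enumerate}
The first has probability at most $2p/W\le\omega$. Almost every great circle crosses each parallel at most twice and each meridian once, so it crosses at most $3p$ cells. For independent uniform colors, the second event thus has probability at most $3p/q\le\omega$, and the third has probability $2/A\le\omega$. Fix a coloring for which their union has probability at most $3\omega$. Outside this union the points $u$, $R^\flat e(t)$ and $(T_xR)e(t)$ lie in one cell, and~\eqref{eq:flip} gives
\begin{equation}\label{eq:match}
f_x\big((T_xR)e(t)\big)=f_+(Re(t))\qquad\text{for all }x .
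\end{equation}

\emph{Bandlimiting.} Let $\Sigma$ be the union of the $p-1$ parallels and the meridians $y\in\mathbb Z/(WA^q)$. All the $f_x$ are locally constant off $\Sigma$. Let $\Sigma_r$ be its neighborhood of radius $r=\Lambda^{1/8}/L$. By~\eqref{eq:W}, $\Sigma_r$ has measure at most $CrWA^q\le C\Lambda^{-1/8}\le\omega$. The function $f_x\min(1,d(\cdot,\Sigma)/r)$ is $1/r$-Lipschitz. Jackson's theorem on the sphere~\cite{ns} states that a $1$-Lipschitz function is uniformly within $C/L$ of a polynomial of degree at most $L$. Here this gives an error of $C\Lambda^{-1/8}$. After rescaling, we obtain $\phi_x\in\V$ with $|\phi_x-f_x|\le\omega$ off $\Sigma_r$. In particular,
\begin{equation}\label{eq:norms}
\|\phi_x\|^2\ge1-3\omega,\qquad \int|\phi_x-f_x|\le3\omega .
\end{equation}
The points $(T_xR)e(t)$ and $u$ differ by an azimuthal shift that is a multiple of $1/(WA^q)$, and such shifts preserve $\Sigma_r$. By~\eqref{eq:match}, outside an event of probability at most $4\omega$ we have $|\phi_x((T_xR)e(t))-\phi_+(u)|\le2\omega$ for all $x$. Therefore
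\[
\E\max_x\|\Pi_R\phi_+-\Pi_{T_xR}\phi_x\|^2\le16\omega+4\omega^2\le\delta^2 .
\]
This proves (a) with $\phi_0=\phi_+$, for any selection of sign vectors.

\emph{Separation.} Select $n=\lceil e^{\omega^2p^2/8}\rceil$ independent uniform sign vectors. For two of them, $x$ and $x'$, and a fixed $Q$, the inner product $\ip{f_x}{\phi_{x'}\circ Q}$ is a linear combination of the $p^2$ signs $x_\Omega$ with coefficients of size at most $p^{-2}$. By Hoeffding's inequality, it exceeds $\omega$ with probability at most $e^{-\omega^2p^2/2}$. The matrices $Q$ in (b) have a net of mesh $\omega/L$ with at most $(C\Lambda/\omega)^3$ points. Since $p$ is proportional to $\log\Lambda$, we have $n^2(C\Lambda/\omega)^3e^{-\omega^2p^2/2}<1$. So for some selection none of these inner products exceeds $\omega$ on the net. By~\eqref{eq:bern} and~\eqref{eq:norms}, $\ip{\phi_x}{\phi_{x'}\circ Q}\le5\omega$ for all $Q$ in (b). Hence $\|\phi_x-\phi_{x'}\circ Q\|^2\ge2-16\omega\ge2-\delta$.
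\end{proof}

\begin{corollary}\label{cor:lower}
Let $\Lambda\ge\Lambda_\delta$ and $N\ge100$. Consider the model of Theorem~\ref{thm:recover} with $\alpha=\beta=\mu=\nu=1$, $\sigma=0$ and average error at most $2\delta$. Suppose that a procedure lists a volume within distance $1/2$ of $\phi$ with probability at least $0.9$ in every instance of this model. Then on some input its list has expected length at least $\frac12\exp(c_\delta\log^2\Lambda)$.
\end{corollary}
\begin{proof}
Draw independent uniform rotations $\tilde R_i$, and let $P_i=\Pi_{\tilde R_i}\phi_0$. For each $k$ the rotations $R_i=T_k\tilde R_i$ are independent, uniform and allowed. By Theorem~\ref{thm:lower}(a) and Chebyshev's inequality, the errors $Y_i=P_i-\Pi_{R_i}\phi_k$ have average norm at most $2\delta$ with probability at least $0.99$. On this event, the input coincides with an instance of the model for $\phi_k$. So each $\phi_k$ is approximated with probability at least $0.89$. By Theorem~\ref{thm:lower}(b), no volume is within $1/2$ of two of them.
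\end{proof}

The proof of Theorem~\ref{thm:recover} applies to any list with the property stated in Theorem~\ref{thm:list}. Taking $\delta=0.01$, we conclude that for fixed $\eps\le0.01$, $B\ge8$ and $\mu=\nu=1$, the shortest possible list in Theorem~\ref{thm:list} has worst-case length
\[
\exp\big(\Theta(\log^2\Lambda)\big),
\]
which is $L^{\Theta(\log L)}$ for the ab initio problem.

The same construction shows that distance between the molecules is not enough for robust classification. For any labels $k(i)$ chosen independently of the $\tilde R_i$, the images $\Pi_{T_{k(i)}\tilde R_i}\phi_{k(i)}$ form a clean heterogeneous data set with uniform rotations. Their expected squared distance from the homogeneous images $\Pi_{\tilde R_i}\phi_0$ is at most $\delta^2$, and the latter carry no information about the labels.

\section{Conclusion}\label{sec:conclusion}

The heterogeneous cryo-EM likelihood admits a quasi-polynomial approximation scheme that needs neither an initial model nor assumptions on how the images arose. The number of essentially different well-spread reconstructions that a data set can support is $L^{\Theta(\log L)}$ in the worst case, and all of them can be listed in comparable time.

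These results have several limitations. The error is additive, and the comparison is with solutions whose viewing directions are spread. Shifts and the contrast transfer function are not treated. The constants in the exponent are far too large for practical use. Finally, our lower bound concerns the length of the list. It leaves open whether a single near-optimal solution can be found ab initio in polynomial time.

\appendix
\section{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}

(a) By the Funk--Hecke formula, $\Phi$ acts on the spherical harmonics of degree $\ell\le D$ as multiplication by
\[
\lambda_\ell=(D+1)\int_0^1y^D\,\mathrm{Leg}_\ell(2y-1)\,dy=\prod_{j=1}^{\ell}\frac{D+1-j}{D+1+j}>0,
\]
and annihilates the higher degrees. Here $\mathrm{Leg}_\ell$ is the Legendre polynomial, and the integral is evaluated by Rodrigues' formula. Thus $\Phi$ reproduces the polynomials of degree at most $D$ under the norm $\|f\|^2_{\mathcal H}=\sum_\ell\|f_\ell\|^2/\lambda_\ell$, where $f_\ell$ is the harmonic component of degree $\ell$. For $\ell\le2L$ we have $\lambda_\ell\ge1-\ell(\ell+1)/D\ge1/2$.

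(b) The Lipschitz bound follows by differentiating $\Phi=(D+1)\cos^{2D}(d(u,u')/2)$. Also, $\Phi(u,u')\le(D+1)e^{-D|u-u'|^2/4}$. Let $u'$ range over the great circle normal to $v'$, and let $u_0$ be a point of this circle nearest to $u$. Then $|u-u'|\ge|\ip{u}{v'}|$ and $|u-u'|\ge|u_0-u'|/2$, so
\[
|u-u'|^2\ge\ip{u}{v'}^2/2+|u_0-u'|^2/8 .
\]
Integrating over the circle gives
\[
\int\Phi(u,R'e(t'))\,dt'\le CL\,e^{-D\ip{u}{v'}^2/8}.
\]
For $u=Re(t)$ we have $\ip{u}{v'}=|v\times v'|\sin(t-t_0)$ for some $t_0$. The integral of the exponential over $t$ is therefore at most $C\min\big(1,(L|v\times v'|)^{-1}\big)$.

(c) The two circles have a common point. The pairs $(t,t')$ for which both $Re(t)$ and $R'e(t')$ are within $r/(2L)$ of it have measure $(r/2\pi L)^2$. On these pairs, $\Phi\ge D\big(1-1/(4L^2)\big)^D\ge cL^2$. \qed

\section{Random directions and noise}\label{app:dist}

\begin{lemma}\label{lem:spread}
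If $N\ge CL$, and the viewing directions of a fixed set of images are independent with densities at most $\beta$, then they are $8\beta$-spread with probability at least $0.99$.
\end{lemma}
\begin{proof}
Let $X_r$ be the number of pairs counted in Definition~\ref{def:spread}. Given $v_i$, the probability that $|v_i\times v_j|\le r$ is at most $p=\beta r^2$. Thus $\E X_r\le pN^2$. Disjoint pairs are independent, so $\operatorname{Var}X_r\le C(N^2p+N^3p^2)$. By Chebyshev's inequality, $X_r>2pN^2$ has probability at most $C/(N^2r^2)+C/N$. Summing over $r=2^j/L\le2$, $j\ge0$, gives at most $CL^2/N^2+C(\log L)/N\le0.01$. For any other $r\in[1/L,1]$, rounding up to such a value costs a factor of $4$. For $r>1$ there is nothing to prove.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $P_i=P_i^0+\xi_i$, where the images $P_i^0$ are independent of the noise and satisfy $|P_i^0(t)|\le1$. If $S\ge\log(NL)$, then with probability at least $0.99$ the bounds~\eqref{eq:munu} hold with the values~\eqref{eq:noisy}.
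\end{lemma}
\begin{proof}
By Bernstein's inequality, the maximum norm of a trigonometric polynomial of degree $L$ is at most twice its maximum over $8L$ equispaced points. It therefore suffices to consider such points $t,t'$. Put $\lambda=\log(NL)/S\le1$. Each $\xi_i(t)$ is Gaussian with covariance $(\sigma^2/S)I$. By Gaussian tail bounds and a union bound, with probability at least $0.99$ we have, for all $i\ne j$ and all grid points,
\[
|\xi_i(t)|\le C\sigma,\qquad|\ip{P_i^0(t)}{\xi_j(t')}|\le C\sigma\sqrt\lambda,\qquad
|\ip{\xi_i(t)}{P_j(t')}|\le C\sigma\sqrt\lambda\,|P_j(t')| .
\]
The last bound is obtained by conditioning on $P_j$. Hence $|P_i(t)|^2\le C(1+\sigma^2)$ and $|\ip{P_i(t)}{P_j(t')}|\le1+C\sigma(1+\sigma)\sqrt\lambda\le C(1+\sigma^2\sqrt\lambda)$.
\end{proof}

\end{document}
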